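\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbf e}
\newcommand{\dd}{\mathsf d}
\newcommand{\kk}{\mathsf k}
\newcommand{\BB}{\mathcal B}
\newcommand{\Ob}{\overline\Omega}
\DeclareMathOperator{\dist}{dist}

\title{Asymptotically Optimal Surface Injection for a Bistable Reaction-Diffusion Model of Chemotherapy in a Large Tissue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a reaction-diffusion system for normal, tumor and immune cells in a tissue that receives a drug through its surface. The aim is to minimize the final mass of an established interior tumor while the total numbers of normal and immune cells stay above given levels. We solve this problem in a singular limit: the tissue is large compared with the penetration length of the drug, the cells move much more slowly than the drug, and the treatment time lies between the two travel times. The coefficients are constant, the kinetics are competitive and bistable, and a saturating concentration kills the tumor. The dose is not capped, but the constraints forbid saturating the whole tissue. Except at countably many borderline levels, we find the limit of the optimal value, the part of the tumor that survives, and a necessary and sufficient condition for a cure. All three are determined by the least volume of a ball that is centered on the surface and reaches a given point. The optimum is approached by finitely many short injections at varying sites. For a small tumor at the center of a spherical organ, the critical saturated fraction of the organ is $5/16$, whereas uniform injection must saturate all of it. For tumors with the invasion property, the criterion for a cure holds for treatments of any duration.
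\end{abstract}

\section{Introduction}\label{sec1}

A cytotoxic drug damages the host as well as the tumor. Models of chemotherapy are therefore asked two questions: which tumors can be cured within a given tolerance, and how should the drug be administered? A standard setting is the ODE model of de Pillis and Radunskaya \cite{DR2001,DR2003} for the densities $Z=(N,T,I)$ of normal, tumor and immune cells. With the logistic immune term added in \cite{MTY}, it reads $Z_t=F(Z;g)$, where
\begin{equation}\label{def_F}
\begin{aligned}
F_1&=r_1N(1-b_1N)-c_4TN-a_3gN,\\
F_2&=r_2T(1-b_2T)-c_2IT-c_3TN-a_2gT,\\
F_3&=s+r_3I(1-b_3I)-h(T)I-k_1I-a_1gI,\qquad h(T)=c_1T-\frac{\rho T}{\alpha+T}.
\end{aligned}
\end{equation}
Here $g=1-e^{-U}$ is the effect of the drug concentration $U$. For the parameters of \cite{DR2003}, the untreated system has both a stable healthy state and a stable tumor state. In such a regime the tumor does not vanish by itself, yet a finite course of treatment can remove it for good.

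\medskip
Ansarizadeh, Singh and Richards \cite{ASR} added diffusion in one space dimension and found numerically that the outcome depends on where the drug is given. Yin \cite{Yin} proved well-posedness and the existence of an optimal interior dosage in any dimension. Morgan, Tang and Yin \cite{MTY} then let the drug enter through the surface of the tissue. They posed the problem of minimizing the final tumor mass subject to
\begin{equation}\label{constraint}
\int_\Omega N(x,t)\,dx\ge a_0,\qquad \int_\Omega I(x,t)\,dx\ge b_0,
\end{equation}
and studied the existence of an optimal injection rate and a first-order condition. Their extinction theorem rests on a small reproduction rate of the tumor and does not use the killing term $a_2gT$.

\medskip
More recently, Liu and Yin \cite{LY} compared pulsed interior schedules numerically, and Lassounon, Belmiloudi and Haddou \cite{LBH} derived optimality conditions for a scalar tumor model with a state constraint. For scalar bistable equations, Ruiz-Balet and Zuazua \cite{RZ} exhibited barriers to constrained boundary control in large domains, and Bressan, Chiri and Salehi \cite{BCS} related distributed control to the control of a moving set. To our knowledge, no earlier work determines the optimal value for surface injection, or decides when \eqref{constraint} permits a cure of a bistable tumor by this route.

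\medskip
In this paper we answer both questions in a singular limit. The penetration length of the drug is small relative to the tissue, and the treatment is long enough for the drug to cross the tissue but too short for the cells to do so. We assume constant coefficients, competitive bistable kinetics, and a drug that kills the tumor at saturation. Unlike \cite{MTY}, we neither cap nor penalize the dose, and we end the treatment with a wash-out period. The constraints are assumed to forbid saturating the whole tissue.

The answer is geometric. Let $|\Omega|=1$, let $K$ be the region initially occupied by the tumor, and let $\theta(x)$ be the least volume of a geodesic ball of $\Omega$ that is centered on the surface and reaches $x$. Denote by $N^0$, $N^1$ and $N^*$ the densities of normal cells in healthy, saturated and tumorous tissue. Apart from the case of equality, a cure is possible exactly when
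\[
a_0<N^0-(N^0-N^1)\sigma-(N^0-N^*)\,|K\cap\{\theta\ge\sigma\}|\qquad\text{for all }0\le\sigma\le\max_K\theta,
\]
and the analogous inequality holds for the immune cells. If these inequalities are first reversed at a level $\sigma_*$, then every optimal treatment leaves precisely $K\cap\{\theta\ge\sigma_*\}$ in the limit (Theorem \ref{thm:main}). The optimum is approached by short injections at varying sites, which remove the tumor in order of increasing $\theta$. For a tumor with the invasion property, a longer treatment does not change the criterion (Theorem \ref{thm:long}).

The distribution of the drug over the surface matters greatly in this limit. One has $\theta\le1/2$ in every domain, and $\theta=5/16$ at the center of a three-dimensional ball. A uniform injection, however it is timed, cannot reach a deepest point without saturating the whole tissue.

\medskip
The main step is a statement about arbitrary nonnegative injections of at most exponential size. When the drug reaches a point, it has already saturated a ball that is centered on the surface and extends to that point (Lemma \ref{lem:ball}). Its proof uses Varadhan's formula \cite{Var,Nor,HR}. The logarithmic scaling is that of the geometric optics of fronts \cite{Fre,ES}, and the comparison arguments come from the theory of monotone systems \cite{Smi}.

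\medskip
Section \ref{sec2} introduces the model and analyzes the cells and the drug separately. Section \ref{sec3} contains the optimal control problem and the main theorem. The lower bound is proved in subsection \ref{sec3.1}, the protocol is constructed in subsection \ref{sec3.2}, and subsections \ref{sec3.3} and \ref{sec3.4} treat long treatments, restricted injections and an example. Section \ref{sec4} discusses what remains open.

\section{The Mathematical Model for a Large Tissue}\label{sec2}

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with smooth boundary $S$. We choose units in which $|\Omega|=1$ and the drug decays at rate one. The system of \cite{MTY} with constant coefficients becomes
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&Z_t=D\Delta Z+F(Z;g),\quad g=1-e^{-U}, &&x\in\Omega,\ t>0,\\
&U_t=\eps^2\Delta U-U, &&x\in\Omega,\ t>0,\\
&\nabla_\nu Z=0,\quad \eps^2\nabla_\nu U=v(x,t)H(N), &&x\in S,\ t>0,
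\end{aligned}
\right.
\end{equation}
where $D=\operatorname{diag}(d_1,d_2,d_3)$ with $d_i>0$. The control is the injection rate $v\ge0$, and $H$ interrupts the injection where normal cells are scarce. The number $\eps$ is the penetration length of the drug, and we put $\delta=\max_i\sqrt{d_i}$. We are interested in $\delta\ll\eps\ll1$. For orientation, the transport parameters of \cite{LY} give a penetration length of about $0.5$ cm and $\delta/\eps\approx0.03$.

\medskip
For frozen $T\ge0$ and $g=\gamma\in[0,1]$, the first and third kinetic equations have the attracting rest points
\[
\mathsf N_\gamma(T)=\frac{(r_1-c_4T-a_3\gamma)^+}{r_1b_1},\qquad \mathsf I_\gamma(T)=\text{the positive zero of }I\mapsto F_3 .
\]
The resulting growth rate of the tumor is
\[
\Lambda_\gamma(T)=r_2(1-b_2T)-c_2\mathsf I_\gamma(T)-c_3\mathsf N_\gamma(T)-a_2\gamma .
\]
We work throughout under the following conditions.
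\begin{enumerate}[label=(\textbf{H\arabic*}),ref=\textbf{H\arabic*}]
\item\label{H1} The coefficients in \eqref{def_F} are fixed positive constants, except that $r_3=0$ is allowed. They satisfy $\rho\le c_1\alpha$ and $a_3<r_1$. The function $H\in C^1(\mathbb R;[0,1])$ is nondecreasing and equals $1$ near $1/b_1$.
\item\label{H2} $\Lambda_0(0)<0$, and there is $T^*\in(0,r_1/c_4)$ such that $\Lambda_0>0$ immediately to the left of $T^*$ and $\Lambda_0<0$ on $(T^*,\infty)$.
\item\label{H3} $\Lambda_1<0$ on $[0,\infty)$.
\end{enumerate}
By \eqref{H1}, $h$ is increasing, so the tumor competes with both other populations. Condition \eqref{H2} expresses bistability, and \eqref{H3} says that a saturating concentration kills the tumor. The parameters of \cite{DR2003} satisfy all three, see subsection \ref{sec3.4}. The healthy state $E^0$, the saturated state $E^1$ and the tumor state $E^*$ are
\[
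E^\gamma=(N^\gamma,0,I^\gamma)=(\mathsf N_\gamma(0),0,\mathsf I_\gamma(0)),\qquad E^*=(N^*,T^*,I^*)=(\mathsf N_0(T^*),T^*,\mathsf I_0(T^*)).
\]
Note that $N^1,N^*\in(0,N^0)$ and $I^1,I^*\in(0,I^0)$.
\begin{enumerate}[label=(\textbf{H\arabic*}),ref=\textbf{H\arabic*},start=4]
\item\label{H4} $K\subset\Omega$ is a fixed nonempty compact set, equal to the closure of its interior, with $|\partial K|=0$. Initially $U=0$ in $\Omega$, $Z=E^*$ on $K$, and $Z=E^0$ outside $K$.
\end{enumerate}

For every locally bounded $v\ge0$, system \eqref{sys} has a unique global nonnegative weak solution that is bounded on bounded time intervals \cite[Theorem 2.3]{MTY}. The signs of $F$ on the faces of the box
\[
\BB=[0,N^0]\times[0,1/b_2]\times[0,I^0]
\]
show that $Z$ stays in $\BB$, so the case $r_3=0$ needs no separate treatment. We fix a constant $L$ that bounds $2|F_i|$ and $|\partial F_i/\partial Z_j|$ on $\BB\times[0,1]$, as well as the side lengths of $\BB$.

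\subsection{Comparison with the kinetic system}

We write $Z\preceq Z'$ if $N\le N'$, $T\ge T'$ and $I\le I'$, so that the larger state is the healthier one. In particular $Z\preceq E^0$ on $\BB$. With $\e=(1,-1,1)$, condition \eqref{H1} gives
\begin{equation}\label{coop}
\e_i\e_j\,\partial F_i/\partial Z_j\ge0\quad\text{on }\BB,\qquad i\ne j .
\end{equation}
The first lemma localizes the comparison principle for times that are short relative to $1/\delta$.

\begin{lemma}\label{lem:comp}
Let $V\subset\Ob$ be relatively open and let $V'\subset V$ be compact. There is $c>0$ such that the following holds whenever $\delta(1+t_2-t_1)\le c$. If $\zeta:[t_1,t_2]\to\BB$ is Lipschitz and
\[
\zeta(t_1)\preceq Z(x,t_1),\qquad \zeta'(t)\preceq F(\zeta(t);g(x,t))\qquad\text{for $x\in V$ and a.e. }t,
\]
then $Z\succeq\zeta-\delta\e$ on $V'\times[t_1,t_2]$. The reversed hypotheses give $Z\preceq\zeta+\delta\e$. If $V=\Ob$, neither the error term nor the restriction on $t_2-t_1$ is needed.
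\end{lemma}

\begin{proof}
Put $w_i=\e_i(\zeta_i-Z_i)$. Then $w_i(\cdot,t_1)\le L\mathbf 1_{\Omega\setminus V}$, and by \eqref{coop},
\[
\partial_tw_i-d_i\Delta w_i\le L\sum_jw_j^++L\mathbf 1_{\Omega\setminus V}\qquad\text{where }w_i\ge0 .
\]
Choose $\chi\in C^2(\Ob)$ with $\nabla_\nu\chi=0$, $\chi\ge0$ outside $V$ and $\chi\le-1$ on $V'$. Such a function is obtained by running the Neumann heat flow for a short time from a continuous function that equals $1$ outside $V$ and $-2$ on $V'$. Set
\[
\psi=L\exp\big(L'(t-t_1)+\chi/\delta\big),\qquad L'=3L+1+\||\nabla\chi|^2+|\Delta\chi|\|_{L^\infty(\Omega)} .
\]
Since $d_i\le\delta^2\le1$, we have $\psi_t-d_i\Delta\psi\ge(3L+1)\psi$. Also $\psi\ge L$ outside $V$. Hence $u_i=w_i-\psi$ is initially nonpositive and satisfies $\partial_tu_i-d_i\Delta u_i\le L\sum_ju_j^+$ where $u_i>0$. Testing with $u_i^+$, summing over $i$ and using Gronwall's lemma gives $w_i\le\psi$. If $c$ is small, then $\psi\le Le^{-1/(2\delta)}\le\delta$ on $V'$. The reversed statement is symmetric, and for $V=\Ob$ we take $\psi=0$.
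\end{proof}

\subsection{Stability analysis}

The drug harms all three populations, so $F$ is not monotone in $g$ for the order $\preceq$. We therefore use the worst-case field
\[
\Phi(Z;g^-,g^+)=\big(F_1(Z;g^+),F_2(Z;g^-),F_3(Z;g^+)\big),\qquad 0\le g^-\le g^+\le1 .
\]
It leaves $\BB$ invariant and satisfies \eqref{coop}, and $\Phi(Z;g^-,g^+)\preceq F(Z;g)$ for $g^-\le g\le g^+$. Along its orbits,
\begin{equation}\label{crude}
N'\ge-LN,\qquad T'\le r_2T .
\end{equation}
For small $\kappa>0$, the fields $\Phi_0=\Phi(\cdot;0,\kappa)$ and $\Phi_1=\Phi(\cdot;1-\kappa,1)$ describe almost drug-free and almost saturated tissue. Let $\lambda=\frac14\min\{|\Lambda_0(0)|,|\Lambda_1(0)|\}$.

\begin{lemma}\label{lem:ode}
For every $\eta>0$ there are $\kappa\in(0,1)$ and $C_0>0$ with the following properties. In (a) and (b), $\zeta=(N,T,I)$ is an orbit in $\BB$ with $N(0)\ge e^{-\ell}$ for some $\ell\ge1$, and the conclusions hold for all $t\ge C_0\ell$.
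\begin{enumerate}[label=(\alph*)]
\item An orbit of $\Phi_0$ satisfies $\zeta\succeq E^*-\eta\e$. An orbit of $\Phi_1$ satisfies $\zeta\succeq E^1-\eta\e$ and $T'\le-\lambda T$.
\item An orbit of $\Phi_0$ with $T(0)\le e^{-(r_2+1)C_0\ell}$ satisfies $\zeta\succeq E^0-\eta\e$ and $T'\le-\lambda T$.
\item The orbit of $\Phi_0$ starting at $E\in\{E^0,E^*\}$ satisfies $\zeta\succeq E-\eta\e$ for all $t\ge0$. Moreover, there is $\overline E\in\BB$ with $E^*\preceq\overline E\preceq E^*+\eta\e$ and $F(\overline E;g)\preceq0$ for $0\le g\le\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma\in\{0,1\}$. Choose $\eta_1\in(0,\eta]$ so small that $\Lambda_\gamma(\eta_1)+r_2b_2\eta_1\le-2\lambda$, and that a change of $T$ by $\eta_1$ changes $\mathsf N_\gamma$ and $\mathsf I_\gamma$ by at most $\eta/2$. We also require $\Lambda_0(T^*-\eta_1)>0$ and $T^*+\eta_1<\min\{1/b_2,r_1/c_4\}$. Put $\widehat T_0=T^*+\eta_1$ and $\widehat T_1=\eta_1$. By \eqref{H2} and \eqref{H3}, there is $0<\beta\le\min\{\lambda,r_2b_2\eta_1/2\}$ such that $\Lambda_\gamma\le-3\beta$ on $[\widehat T_\gamma,\infty)$. Take a small $\eta_2\in(0,\eta/2]$ with
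\[
(a_2+c_2+c_3)\eta_2\le\min\{\beta,\Lambda_0(T^*-\eta_1)\},
\]
and then a sufficiently small $\kappa\le\eta_2$.

Suppose that an orbit of $\Phi_\gamma$ has $T\le\overline T$ on $[t_1,t_2]$ and $N(t_1)\ge e^{-\ell}$. On this interval
\begin{align*}
N'&\ge(r_1b_1\eta_2-a_3\kappa)N\ge\tfrac12r_1b_1\eta_2N &&\text{when }N\le\mathsf N_\gamma(\overline T)-\eta_2,\\
I'&\ge s\eta_2/I^0-a_1\kappa I^0\ge\tfrac12s\eta_2/I^0 &&\text{when }I\le\mathsf I_\gamma(\overline T)-\eta_2 .
\end{align*}
The second line uses that $F_3$ is concave in $I$ and equals $s$ at $I=0$. Consequently there is $C_1$, independent of $\overline T$ and $\ell$, such that on $[t_1+C_1\ell,t_2]$,
\begin{equation}\label{step}
N\ge\mathsf N_\gamma(\overline T)-\eta_2,\qquad I\ge\mathsf I_\gamma(\overline T)-\eta_2,\qquad T'\le\big(\Lambda_\gamma(\overline T)+r_2b_2(\overline T-T)+\beta\big)T .
\end{equation}

If $\overline T\ge\widehat T_\gamma$, the last inequality gives $T'\le-\beta T$ as long as $T\ge\overline T-\beta/(r_2b_2)$, and this level is at least $\overline T/2$. After a further time $(\log2)/\beta$, the bound $\overline T$ is therefore permanently lowered by $\beta/(r_2b_2)$. Starting from $\overline T=1/b_2$, a fixed number of such steps gives $T\le\widehat T_\gamma$. By \eqref{crude}, $-\log N$ remains $O(\ell)$ during these steps, so each takes time $O(\ell)$. One more application of \eqref{step}, with $\overline T=\widehat T_\gamma$, proves (a).

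In (b), \eqref{crude} gives $T\le e^{-C_0\ell}<\eta_1$ on $[0,C_0\ell]$ when $C_0$ is large. From then on, \eqref{step} with $\overline T=\eta_1$ keeps $T$ below $\eta_1$ and gives the assertion.

For (c), take $\overline T=0$ if $E=E^0$ and $\overline T=T^*+\eta_1$ if $E=E^*$. The state $(\mathsf N_0(\overline T)-\eta_2,\overline T,\mathsf I_0(\overline T)-\eta_2)$ lies between $E-\eta\e$ and $E$, and the inequalities above show that $\Phi_0\succeq0$ there. By \eqref{coop}, the orbit of $E$ stays above this state. Finally, we take
\[
\overline E=\big(\mathsf N_0(T^*-\eta_1)+\eta_2,\;T^*-\eta_1,\;\mathsf I_0(T^*-\eta_1)+\eta_2\big).
\]
At this state $F_1,F_3\le0\le F_2$ for $g\le\kappa$. All these states lie in $\BB$ when $\eta_2$ is small.
\end{proof}

\subsection{Penetration of the drug}

Let $\dd(x,y)$ be the length of a shortest path in $\Ob$ from $x$ to $y$, and let
\[
B(y,R)=\{x\in\Ob:\dd(x,y)<R\}.
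\]
We denote by $p_t(x,y)$ the heat kernel of the Neumann Laplacian on $\Omega$. The next lemma is Varadhan's formula. We need it uniformly up to the boundary, and we derive this form from known results in Appendix \ref{app}.

\begin{lemma}\label{lem:var}
As $t\to0$, $\;4t\log p_t(x,y)\to-\dd(x,y)^2$ uniformly on $\Ob\times\Ob$.
\end{lemma}

The drug evolves in the slow time $\tau=\eps t$. Let $\mu$ be the measure $vH(N)\,d\mathcal H\,dt$ of injected drug, written in the variables $(y,\tau)$, where $\mathcal H$ is the surface measure. Then
\begin{equation}\label{rep}
U(x,\tau/\eps)=\int_{S\times[0,\tau)}\kk(x,y,\tau-\tau')\,d\mu(y,\tau'),\qquad \kk(x,y,\xi)=e^{-\xi/\eps}p_{\eps\xi}(x,y).
\end{equation}
We call $\xi=\tau-\tau'$ the age of a dose. Lemma \ref{lem:var} gives, as $\eps\to0$,
\begin{equation}\label{K1}
-\eps\log\kk(x,y,\xi)\longrightarrow\Psi(x,y,\xi):=\xi+\frac{\dd(x,y)^2}{4\xi},
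\end{equation}
uniformly for $x,y\in\Ob$ and $\xi$ in compact subsets of $(0,\infty)$. For fixed $r>0$ and small $\eps$ it also gives
\begin{equation}\label{K2}
\kk\le e^{-r^2/(5\eps\xi)}\quad\text{if }\dd(x,y)\ge r,\ \xi\le1,\qquad\quad \kk\le e^{(1-\xi)/\eps}\quad\text{if }\xi\ge1 .
\end{equation}
The second bound uses that $\max p_t$ is nonincreasing in $t$.

\begin{lemma}\label{lem:ball}
Let $\eps\to0$, and suppose that for a fixed $M>0$,
\begin{equation}\label{dose}
\mu(S\times[\tau,\tau+1])\le e^{M/\eps}\qquad\text{for all }\tau\ge0 .
\end{equation}
Suppose that $U(x_\eps,t_\eps)\ge\eps$ and $x_\eps\to x\in\Omega$. Then, along a subsequence, there is $y\in S$ with the following property: for each $R<\dd(x,y)$ there is $\omega>0$ such that
\[
U\to\infty\quad\text{uniformly on }B(y,R)\times[t_\eps-\omega/\eps,t_\eps].
\]
If the flux $vH(N)$ depends only on $t$, then $B(y,R)$ can be replaced by $\{\dist(\cdot,S)<R\}$.
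\end{lemma}

\begin{proof}
By \eqref{K2} with $r=\dist(x,S)/2$ and by \eqref{dose}, there are fixed $0<\xi_-<\xi_+$ such that the ages outside $[\xi_-,\xi_+]$ contribute $O(e^{-1/\eps})$ to $U(x_\eps,t_\eps)$ in \eqref{rep}. The remaining contributions have total at least $\eps/2$. We normalize them to a probability measure on the compact set $S\times[\xi_-,\xi_+]$ of sites and ages. Along a subsequence these measures converge weakly. Let $(y,\xi)$ be a point in the support of the limit.

Given $0<R<\dd(x,y)$, define $\eta>0$ by $4\eta=(\dd(x,y)^2-R^2)/(4\xi)$. Let $W$ be a small product neighborhood of $(y,\xi)$ in $S\times[\xi_-,\xi_+]$, and let $m_\eps$ be the amount of drug whose site and age at time $t_\eps$ lie in $W$. This drug contributes at least $c_W\eps$ to $U(x_\eps,t_\eps)$, with $c_W>0$. If $W$ is small enough, \eqref{K1} therefore gives
\[
\liminf_{\eps\to0}\eps\log m_\eps\ge\Psi(x,y,\xi)-\eta .
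\]
On the other hand, if $W$ and $\omega<\xi_-$ are small enough, then
\[
\Psi(z,y',\xi'-\omega')\le\Psi(x,y,\xi)-3\eta\qquad\text{for }z\in B(y,R),\ (y',\xi')\in W,\ 0\le\omega'\le\omega .
\]
Since $\mu\ge0$, we may discard all other doses in \eqref{rep}. We obtain $U(z,t_\eps-\omega'/\eps)\ge e^{\eta/\eps}$ for small $\eps$.

If the flux depends only on $t$, every boundary patch of a fixed small radius receives at least a fixed multiple of $m_\eps$ at the same ages. The estimate then holds on $B(y',R)$, uniformly in $y'\in S$. The union of these balls is $\{\dist(\cdot,S)<R\}$.
\end{proof}

Since $\Psi\ge\dd$, the proof also shows that only a dose that is exponentially large in $1/\eps$ can reach a fixed interior point. This is why we do not cap $v$.

\medskip
Conversely, a single injection can saturate any ball centered on $S$. A \emph{bolus} with data $(y,R,\tau_0)$, where $y\in S$ and $R>0$, is the flux that delivers the amount $e^{R/\eps}$ at a constant rate through $\{y'\in S:|y'-y|<\eps\}$ during $\tau_0/\eps\le t\le\tau_0/\eps+\eps$.

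\begin{lemma}\label{lem:bolus}
Let $U$ be produced by a bolus $(y,R,\tau_0)$, and set
\[
Q(x,\tau)=4(\tau-\tau_0)(R-\tau+\tau_0)-\dd(x,y)^2,\qquad (x,\tau)\in\Ob\times[0,\infty).
\]
As $\eps\to0$, $U(x,\tau/\eps)$ tends to $\infty$ locally uniformly in $\{Q>0\}$. It tends to $0$ locally uniformly in $\{Q<0\}$, and uniformly for $\tau\ge\tau_0+R+2$.
\end{lemma}

\begin{proof}
For $\tau<\tau_0$ we have $U=0$. For $\tau>\tau_0$, \eqref{K1} gives, locally uniformly,
\[
\eps\log U\to R-\Psi(x,y,\tau-\tau_0)=\frac{Q(x,\tau)}{4(\tau-\tau_0)} .
\]
Near a point $(x,\tau_0)$ with $x\ne y$ we use the first bound in \eqref{K2}. The last assertion follows from the second bound.
\end{proof}

Thus the saturated set $\{Q(\cdot,\tau)>0\}$ is a ball that grows to $B(y,R)$ at $\tau=\tau_0+R/2$ and disappears at $\tau=\tau_0+R$.

\section{The optimal injection of the drug}\label{sec3}

We consider a sequence of parameters $(\eps,d_1,d_2,d_3,t_0)$, and all limits refer to it.
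\begin{enumerate}[label=(\textbf{H\arabic*}),ref=\textbf{H\arabic*},start=5]
\item\label{H5} $\eps\to0$, $\;\eps t_0\to\infty$ and $\delta t_0\to0$.
\end{enumerate}
Such a horizon $t_0$ exists whenever $\eps\to0$ and $\delta/\eps\to0$. The admissible set is
\[
U_{ad}=\{v\in L^\infty(S\times(0,\infty)):\ v\ge0,\ v=0\text{ for }t>t_0/2\}.
\]
The wash-out period prevents a dose from escaping the constraints by being given just before $t_0$. Fix $a_0,b_0\ge0$. We call $v\in U_{ad}$ \emph{safe} if \eqref{constraint} holds for all $t\in[0,t_0]$. The problem is to
\begin{equation}\label{OCP}\tag{\textbf{P}}
\text{minimize}\quad J(v)=\int_\Omega T(x,t_0)\,dx\quad\text{over all safe }v\in U_{ad}.
\end{equation}
For the lower bounds we assume that saturating the whole tissue is not tolerated.
\begin{enumerate}[label=(\textbf{H\arabic*}),ref=\textbf{H\arabic*},start=6]
\item\label{H6} $a_0>N^1$ or $b_0>I^1$.
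\end{enumerate}

The solution of \eqref{OCP} is expressed through
\begin{equation}\label{theta}
\theta(x)=\min_{y\in S}|B(y,\dd(x,y))|,\qquad \Theta=\max_K\theta,\qquad K_\sigma=\{x\in K:\theta(x)\ge\sigma\}.
\end{equation}

\begin{lemma}\label{lem:geo}
The functions $(y,R)\mapsto|B(y,R)|$ and $\theta$ are continuous. The level sets of $\theta$ and of $\dd(\cdot,y)$, $y\in S$, have measure zero. Moreover, $\theta\le1/2$.
\end{lemma}

\begin{proof}
Let $x\in\Omega$ and $y\in S$. Take a point $x'\ne x$ close to $x$ on a shortest path from $x$ to $y$. The open Euclidean ball with center $x'$ and radius $|x-x'|$ lies in $B(y,\dd(x,y))$ and has $x$ on its boundary. Hence $x$ is not a density point of its level set of $\dd(\cdot,y)$. These level sets are therefore null, and the continuity statements follow by dominated convergence.

If $y$ attains the minimum in \eqref{theta}, then $\theta(z)\le|B(y,\dd(z,y))|<\theta(x)$ for every $z\in B(y,\dd(x,y))$. The same density argument shows that the level sets of $\theta$ are null.

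Finally, follow a line through $x$ in both directions until it first meets $S$, at points $y_\pm$. The sets $B(y_\pm,\dd(x,y_\pm))$ lie in the Euclidean balls with centers $y_\pm$ and radii $|x-y_\pm|$, which are disjoint. So one of them has volume at most $1/2$.
\end{proof}

It follows that $|\partial K_\sigma|=0$ and that $|K_\sigma|$ is continuous in $\sigma$. By \eqref{H4}, $|K_\sigma|>0$ for $\sigma<\Theta$, while $|K_\Theta|=0$. On $[0,\Theta]$ we define the continuous functions
\begin{equation}\label{G}
\begin{gathered}
\mathcal N(\sigma)=N^0-(N^0-N^1)\sigma-(N^0-N^*)|K_\sigma|,\qquad
\mathcal I(\sigma)=I^0-(I^0-I^1)\sigma-(I^0-I^*)|K_\sigma|,\\
G(\sigma)=\min\{\mathcal N(\sigma)-a_0,\ \mathcal I(\sigma)-b_0\}.
\end{gathered}
\end{equation}
The inequality $G(0)>0$ says that the initial data satisfy \eqref{constraint} strictly. Our main result is the following.

\begin{theorem}\label{thm:main}
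Assume \eqref{H1}--\eqref{H5} and let $\sigma\in[0,\Theta]$.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{H6} holds and $G(\sigma)<0$, then for any sequence of safe controls, $Z\to E^*$ locally uniformly in the interior of $K_\sigma$, uniformly for $t\in[0,t_0]$. In particular $\liminf J(v)\ge T^*|K_\sigma|$.
\item If $G>0$ on $[0,\sigma]$, then for small $\eps$ there is a safe control, consisting of a fixed finite number of boluses, with $\limsup J(v)\le T^*|K_\sigma|$. If $\sigma=\Theta$, this control cures the tumor: \eqref{constraint} holds for all $t\ge0$, and
\[
\|T(t)\|_{L^\infty(\Omega)}\le e^{-\lambda(t-C/\eps)}\qquad\text{for all }t\ge C/\eps,
\]
with $C$ independent of $\eps$.
\item Assume \eqref{H6} and $G(0)>0$. Suppose that $G$ has a first zero $\sigma_*$ and takes negative values arbitrarily close to it. Then the optimal value of \eqref{OCP} converges to $T^*|K_{\sigma_*}|$. Every sequence of safe controls that is optimal up to $o(1)$ satisfies
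\[
T(\cdot,t_0)\longrightarrow T^*\mathbf 1_{K_{\sigma_*}}\qquad\text{in }L^1(\Omega).
\]
\end{enumerate}
\end{theorem}

Under \eqref{H6} and $G(0)>0$, the limit of the optimal value is thus determined unless the first zero of $G$ is a local minimum. In that case $a_0$ is a local minimum value of $\mathcal N$, or $b_0$ is one of $\mathcal I$. There are only countably many such values.

\subsection{The part of the tumor that cannot be reached}\label{sec3.1}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
\emph{Step 1: saturated tissue.} Suppose that $U\to\infty$ uniformly on $V\times[t_\eps-\omega/\eps,t_\eps]$, where $V\subset\Ob$ is relatively open and $\omega>0$. We claim that
\begin{equation}\label{sat}
Z(\cdot,t_\eps)\preceq E^1+o(1)\e\qquad\text{locally uniformly in }V .
\end{equation}
Let $\zeta$ solve $\zeta'=F(\zeta;1-\kappa)$ with initial value $E^0$. Its tumor component vanishes, so $\zeta'\succeq F(\zeta;g)$ for $g\ge1-\kappa$. It converges to $(\mathsf N_{1-\kappa}(0),0,\mathsf I_{1-\kappa}(0))$. Since $Z\preceq E^0$, Lemma \ref{lem:comp} applies on any interval of fixed length ending at $t_\eps$. Taking this length large and $\kappa$ small gives \eqref{sat}.

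\medskip
\emph{Step 2: safe doses are bounded.} Let $M=5+\max\dd^2/4$. Suppose that \eqref{dose} fails along a subsequence, at slow times $\tau_\eps$. Then $\tau_\eps\le\eps t_0/2$, so $(\tau_\eps+3)/\eps\le t_0$ for small $\eps$. For ages in $[1,3]$ we have $\Psi\le M-2$. Hence \eqref{rep} and \eqref{K1} give $U\ge e^{1/\eps}$ on all of $\Ob$ for $\tau_\eps+2\le\eps t\le\tau_\eps+3$. By \eqref{sat} and \eqref{H6}, a constraint is violated at the end of this interval. Thus \eqref{dose} holds for small $\eps$.

\medskip
\emph{Step 3: the drug never reaches $K_\sigma$.} If $U\le\eps$ on $K_\sigma\times[0,t_\eps]$ with $t_\eps\le t_0$, then Lemmas \ref{lem:comp} and \ref{lem:ode}(c) give
\begin{equation}\label{persist}
Z\to E^*\quad\text{locally uniformly in the interior of }K_\sigma,\text{ uniformly for }t\le t_\eps .
\end{equation}
It therefore suffices to show that $U<\eps$ on $K_\sigma\times[0,t_0]$ for small $\eps$.

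Suppose not. Along a subsequence, let $t_\eps\le t_0$ be the first time at which $U$ takes the value $\eps$ on $K_\sigma$, say at $x_\eps\to x\in K_\sigma$. Let $y$ be given by Lemma \ref{lem:ball}, and put $B=B(y,\dd(x,y))$. Then
\[
|B|\ge\theta(x)\ge\sigma .
\]
At time $t_\eps$ we have $U\to\infty$ on $B$ and $U\le\eps$ on $K_\sigma$, so these two sets are disjoint. We use \eqref{sat} on $B$, \eqref{persist} on $K_\sigma$, and $Z\preceq E^0$ elsewhere. Fatou's lemma yields
\[
a_0\le\limsup\int_\Omega N(x,t_\eps)\,dx\le N^0-(N^0-N^1)|B|-(N^0-N^*)|K_\sigma|\le\mathcal N(\sigma).
\]
In the same way $b_0\le\mathcal I(\sigma)$. This contradicts $G(\sigma)<0$.
\end{proof}

\subsection{An asymptotically optimal protocol}\label{sec3.2}

Consider a fixed list of boluses $(y_j,R_j,\tau_j)$, $1\le j\le m$, where $\tau_j=jP$ and $P\ge\max_jR_j+2$. For the moment we prescribe their sum as the flux and ignore the factor $H(N)$. Let $Q_j$ be as in Lemma \ref{lem:bolus} and let $Q=\max_jQ_j$, with $Q=-\infty$ if $m=0$ or $\tau=\infty$. Where $Q(x,\tau)\ne0$, define
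\[
\underline Z(x,\tau)=
\begin{cases}
E^1&\text{if }Q(x,\tau)>0,\\
E^*&\text{if }x\in K\text{ and }Q(x,\cdot)\le0\text{ on }[0,\tau],\\
E^0&\text{otherwise.}
\end{cases}
\]
The next lemma shows that the tissue does at least as well as $\underline Z$. The difficulty is that a tumor may regrow when the drug recedes, before the normal and immune cells have recovered.

\begin{lemma}\label{lem:protocol}
Assume \eqref{H1}--\eqref{H5}. Let $(x,\tau)\in\Ob\times[0,\infty]$ with $Q(x,\tau)\ne0$, and let $\eta>0$. There is a neighborhood of $(x,\tau)$ such that, for small $\eps$,
\[
Z(x',t)\succeq\underline Z(x,\tau)-2\eta\e
\]
whenever $(x',\eps t)$ lies in this neighborhood and $t\le t_0$.
\end{lemma}

\begin{proof}
We may assume $\eta\le N_-:=\min\{N^1,N^*\}/2$. Take $\kappa$ and $C_0$ from Lemma \ref{lem:ode}. The function $Q(x,\cdot)$ has at most $2m$ zeros, and they are positive. Surround each by an open interval of slow time of half-width $\omega$, which we call a window. The number $\omega>0$ will be small, depending on $x$, $\tau$ and $\eta$ but not on $\eps$.

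By Lemma \ref{lem:bolus}, $x$ has a neighborhood $V$ on which, for small $\eps$ and outside the windows, $g\le\kappa$ when $Q(x,\eps t)<0$ and $g\ge1-\kappa$ when $Q(x,\eps t)>0$. If $x\notin K$, we take $V$ disjoint from $K$. Let $\zeta$ start at $E^*$ if $x\in K$ and at $E^0$ otherwise. Let it follow $\Phi_0$ and $\Phi_1$, respectively, in these two kinds of periods, and $\Phi(\cdot;0,1)$ in the windows. Lemma \ref{lem:comp} gives $Z\succeq\zeta-\delta\e$ near $x$ for $t\le t_0$. In the rest of the proof $N$ and $T$ denote components of $\zeta$.

Before the first window, the assertion follows from Lemma \ref{lem:ode}(c). If $N\ge N_-$ at the start of a window, then by \eqref{crude} we have $N\ge e^{-\ell}$ at its end, where $\ell=3L\omega/\eps$ and $\eps$ is small. Enlarge each window to the right by $\eps C_0\ell=3C_0L\omega$. For small $\omega$, the closed enlarged windows are disjoint and do not contain $\tau$. The conclusions of Lemma \ref{lem:ode}(a) hold from the end of the enlarged window to the start of the next one. In particular $N\ge N_-$ at that start. By induction, these conclusions hold after every enlarged window. This settles the cases $\underline Z=E^1$ and $\underline Z=E^*$.

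Let $\underline Z(x,\tau)=E^0$. If $x\notin K$, then $T\equiv0$ and Lemma \ref{lem:ode}(b) applies. If $x\in K$, then $Q(x,\cdot)>0$ on a maximal interval before $\tau$, of length $3\beta$, say. For small $\omega$, a part of length at least $2\beta$ lies outside the enlarged windows. By Lemma \ref{lem:ode}(a), at the end of this part we have
\[
T\le b_2^{-1}e^{-2\lambda\beta/\eps}.
\]
By \eqref{crude}, all the enlarged windows together multiply $T$ by at most $\exp(2mr_2(2+3C_0L)\omega/\eps)$. Outside them $T$ is nonincreasing by Lemma \ref{lem:ode}(a) and (b), provided that $T\le e^{-(r_2+1)C_0\ell}$ at the end of the preceding window. For small $\omega$ and $\eps$, induction over the remaining windows therefore gives
\[
T\le e^{-\lambda\beta/\eps}\le e^{-(r_2+1)C_0\ell}
\]
at all later times. Lemma \ref{lem:ode}(b) now gives $\zeta\succeq E^0-\eta\e$ at slow times near $\tau$.
\end{proof}

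\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
\emph{Step 1: choice of the boluses.} Fix $\eta>0$ with $(N^0+I^0)\eta<\min_{[0,\sigma]}G$. By Lemma \ref{lem:geo}, each $x\in K$ with $\theta(x)\le\sigma$ lies in a ball $B_x$ centered on $S$ with $|B_x|<\theta(x)+\eta$. The open sets
\[
\{z\in B_x:\theta(z)>|B_x|-\eta\}
\]
cover the compact set $K\cap\{\theta\le\sigma\}$. Take a finite subcover, and number the corresponding balls $B_j=B(y_j,R_j)$ so that $|B_1|\le\dots\le|B_m|$. Put $\sigma_j=(|B_j|-\eta)^+\le\sigma$. Then
\begin{equation}\label{peel}
K\setminus\bigcup_{i<j}B_i\subset K_{\sigma_j},\qquad K\setminus\bigcup_{i\le m}B_i\subset K\cap\{\theta>\sigma\}.
\end{equation}
Indeed, a point $z$ of the first set either has $\theta(z)>\sigma$, or belongs to a member of the subcover with index $i\ge j$, in which case $\theta(z)\ge\sigma_i\ge\sigma_j$. We give the boluses $(y_j,R_j,jP)$.

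\medskip
\emph{Step 2: the injections are not interrupted.} Up to time $\tau_j/\eps$, the solution coincides with the one produced by the first $j-1$ boluses. Apply Lemma \ref{lem:protocol} to that shorter list at $(y_j,\tau_j)$. Since $y_j\notin K$, for every small $\eta'>0$ we get $Z\succeq E^0-2\eta'\e$ near $y_j$ at that time. The injection lasts for a time $\eps$. By Lemma \ref{lem:comp}, applied with an orbit of $\Phi(\cdot;0,1)$, we have $N\ge N^0-3\eta'$ near $y_j$ throughout the injection. Hence $H(N)=1$ wherever the flux is nonzero. The solution we have described is thus the solution of \eqref{sys} with $v$ equal to the sum of the boluses. By \eqref{H5}, $v\in U_{ad}$ for small $\eps$.

\medskip
\emph{Step 3: the control is safe.} Suppose that, along a subsequence, \eqref{constraint} fails at times $t_\eps\le t_0$ with $\eps t_\eps\to\tau\in[0,\infty]$. By Lemma \ref{lem:geo}, $Q(x,\tau)\ne0$ for a.e. $x$. Lemma \ref{lem:protocol} and Fatou's lemma give
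\[
\liminf\int_\Omega N(x,t_\eps)\,dx\ge\int_\Omega\underline N(x,\tau)\,dx .
\]
If no $\tau_j$ is at most $\tau$, the right side is $\mathcal N(0)>a_0$. Otherwise, let $j$ be the last index with $\tau_j\le\tau$. Then $\underline Z(\cdot,\tau)$ equals $E^1$ only within $B_j$. By \eqref{peel}, it equals $E^*$ only within $K_{\sigma_j}$. Hence
\[
\int_\Omega\underline N(x,\tau)\,dx\ge N^0-(N^0-N^1)|B_j|-(N^0-N^*)|K_{\sigma_j}|\ge\mathcal N(\sigma_j)-N^0\eta>a_0 .
\]
The same argument applies to $I$, and we have a contradiction. Moreover, Lemma \ref{lem:protocol} at $\tau=\infty$ and \eqref{peel} give $\limsup J(v)\le T^*|K_\sigma|$.

\medskip
\emph{Step 4: cure.} Let $\sigma=\Theta$, so that the balls cover $K$, and put $\bar t=(m+1)P/\eps$. Then $\underline Z(\cdot,\eps\bar t)\equiv E^0$. By Lemma \ref{lem:protocol} and compactness, $Z(\cdot,\bar t)\to E^0$ uniformly. By Lemma \ref{lem:bolus}, $g\to0$ uniformly for $t\ge\bar t$. Fix a small $\eta'>0$, and then $\eta''>0$ much smaller than $\eta'$. Since $\Lambda_0(0)\le-4\lambda$, the function
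\[
\zeta(t)=\big(N^0-\eta',\ \eta''e^{-\lambda(t-\bar t)},\ I^0-\eta'\big)
\]
satisfies $\zeta'\preceq F(\zeta;g)$ for $t\ge\bar t$ and small $\eps$. Lemma \ref{lem:comp} with $V=\Ob$ gives $Z\succeq\zeta$ for all $t\ge\bar t$. Since $a_0<N^0$ and $b_0<I^0$, this proves both remaining assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Apply (ii) with $\sigma\uparrow\sigma_*$. It shows that safe controls exist and that the upper limit of the optimal value is at most $T^*|K_{\sigma_*}|$. Apply (i) along a sequence $\sigma\downarrow\sigma_*$ with $G(\sigma)<0$. It shows that $T(\cdot,t_0)\to T^*$ a.e. on $K_{\sigma_*}$ for all safe controls. This gives the limit of the optimal value. For almost optimal controls, the mass of $T(\cdot,t_0)$ outside $K_{\sigma_*}$ must then tend to zero.
\end{proof}

\subsection{Treatments of unlimited duration}\label{sec3.3}

Over times of order $1/\delta$ the edge of the tumor moves, and a receding tumor may disappear with no treatment. The next condition excludes this.
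\begin{enumerate}[label=(\textbf{H\arabic*}),ref=\textbf{H\arabic*},start=7]
\item\label{H7} The matrix $\widehat D=D/\delta^2$ is fixed. There are $R_0,\eta_0>0$ such that the solution of $Y_t=\widehat D\Delta Y+F(Y;0)$ in $\mathbb R^n$, with initial value $E^*+\eta_0\e\in\BB$ on $\{|z|\le R_0\}$ and $E^0$ elsewhere, converges to $E^*$ locally uniformly as $t\to\infty$.
\end{enumerate}
This is the usual invasion property. For a scalar bistable equation it holds when the traveling front advances \cite{AW}. For our system we take it as a hypothesis.

We call a locally bounded $v\ge0$ on $S\times[0,\infty)$ a \emph{safe cure} if \eqref{constraint} holds for all $t\ge0$ and $\int_\Omega T(x,t)\,dx\to0$ as $t\to\infty$.

\begin{theorem}\label{thm:long}
Assume \eqref{H1}--\eqref{H4}, \eqref{H6} and \eqref{H7}, and let $\eps\to0$ and $\delta/\eps\to0$. For small $\eps$, a safe cure exists if $\min_{[0,\Theta]}G>0$, and no safe cure exists if $\min_{[0,\Theta]}G<0$.
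\end{theorem}

\begin{proof}
The first assertion is Theorem \ref{thm:main}(ii) with $t_0=(\eps\delta)^{-1/2}$. For the second, choose $\sigma<\Theta$ with $G(\sigma)<0$, and suppose that safe cures exist along a subsequence. Steps 1 and 2 of subsection \ref{sec3.1} remain valid, since the constraints now hold at all times. In Step 3 we replace \eqref{persist} by the following statement. If $U\le\eps$ on $K_\sigma\times[0,t_\eps]$, with $t_\eps$ arbitrary, then at each interior point $x$ of $K_\sigma$,
\begin{equation}\label{persist2}
Z(x,t)\preceq E^*+o(1)\e\qquad\text{uniformly for }t\le t_\eps .
\end{equation}

To prove it, let $0<\eta<\eta_0/2$. Choose $t_1>0$ such that $Y(z,t)\preceq E^*+\eta\e$ for $|z|\le R_0$ and $t\ge t_1$. Let $O=\{x':|x'-x|\le\delta R_0\}$. We claim that, for small $\eps$ and all $t'\ge0$,
\[
Z(\cdot,t')\preceq E^*+\eta_0\e\ \text{ on }O\quad\Longrightarrow\quad Z(\cdot,t)\preceq E^*+2\eta\e\ \text{ on }O
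\]
whenever $t'+t_1\le t\le\min\{t'+2t_1,t_\eps\}$. If the claim fails along a subsequence, consider $Z(x+\delta z,t'+\cdot)$. By interior parabolic estimates, a further subsequence converges, locally uniformly for positive times, to a $\BB$-valued solution of the equation in \eqref{H7}. Its initial value is the weak-$*$ limit of the initial values, and so it is $\preceq Y(\cdot,0)$. By \eqref{coop} the limit stays $\preceq Y$, which contradicts the choice of $t_1$. Applying the claim with $t'=0,t_1,2t_1,\dots$ gives \eqref{persist2} for $t\ge t_1$. For $t\le t_1$ we use Lemmas \ref{lem:comp} and \ref{lem:ode}(c).

The one-sided bound \eqref{persist2} is all that Fatou's lemma requires in Step 3. Hence $U<\eps$ on $K_\sigma$ for all time. Then \eqref{persist2} gives
\[
\liminf_{\eps\to0}\ \inf_{t\ge0}\int_\Omega T(x,t)\,dx\ge T^*|K_\sigma|>0,
\]
which is a contradiction.
\end{proof}

\subsection{Restricted injections and a spherical organ}\label{sec3.4}

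Since $\theta\le1/2$, Theorem \ref{thm:main}(ii) cures every tumor of sufficiently small volume, wherever it lies and however it is scattered, as soon as $a_0<(N^0+N^1)/2$ and $b_0<(I^0+I^1)/2$. This depends on the freedom to concentrate and move the injection.

\begin{proposition}\label{prop}
Assume \eqref{H1}--\eqref{H6}.
\begin{enumerate}[label=(\alph*)]
\item If $K$ contains a point of $\Omega$ at maximal distance from $S$, then $\liminf J(v)>0$ for all safe controls whose flux $vH(N)$ depends only on $t$.
\item For controls supported in a fixed nonempty closed set $\Gamma\subset S$, Theorem \ref{thm:main}(i) holds with the minimum in \eqref{theta} taken over $\Gamma$, and with $\Theta$, $K_\sigma$ and $G$ changed accordingly.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The level sets of $\dist(\cdot,S)$ are null. So the volume $\sigma$ of $\{\dist(\cdot,S)<R\}$ tends to $1$ as $R$ increases to the inradius. By \eqref{H6} we can fix $R$ below the inradius such that
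\[
N^0-(N^0-N^1)\sigma<a_0\qquad\text{or}\qquad I^0-(I^0-I^1)\sigma<b_0 .
\]
The set $A=K\cap\{\dist(\cdot,S)\ge R\}$ has nonempty interior. If $U$ reached the value $\eps$ on $A$ along a subsequence, the last part of Lemma \ref{lem:ball} and \eqref{sat} would contradict \eqref{constraint}. Hence $Z\to E^*$ in the interior of $A$, as in \eqref{persist}.

(b) The point $y$ in Lemma \ref{lem:ball} now lies in $\Gamma$. The proof of Lemma \ref{lem:geo}, apart from the bound $1/2$, and the proof in subsection \ref{sec3.1} are unchanged.
\end{proof}

Let $\Omega$ be a ball in $\mathbb R^3$, and measure radii relative to its radius. A ball of radius $u\le2$ centered on $S$ cuts out the volume fraction
\[
q(u)=u^3(8-3u)/16 .
\]
Hence $\theta=q(1-r)$ at distance $r$ from the center. Let $K$ be a concentric ball of radius $r_0<1$, so that $\Theta=q(1)=5/16$. For $\sigma\le q(1-r_0)$ we have $K_\sigma=K$. For $\sigma=q(1-r)$ with $r\le r_0$ we have $|K_\sigma|=r^3$. Since $q$ is convex on $[0,1]$,
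\begin{equation}\label{sphere}
\min_{[0,\Theta]}\mathcal N=N^0-\max\Big\{\tfrac5{16}(N^0-N^1),\ \ q(1-r_0)(N^0-N^1)+r_0^3(N^0-N^*)\Big\},
\end{equation}
and likewise for $\mathcal I$. For small $r_0$ the first entry is the larger one.

\medskip
Finally, take the parameters of \cite{DR2003}:
\begin{gather*}
r_1=b_1=b_2=c_1=c_3=c_4=1,\quad r_2=1.5,\quad r_3=0,\quad c_2=0.5,\quad s=0.33,\\
k_1=0.2,\quad \rho=0.01,\quad \alpha=0.3,\quad (a_1,a_2,a_3)=(0.2,0.3,0.1).
\end{gather*}
They satisfy \eqref{H1}, and $T-0.01\le h(T)\le T$. With $u=T+0.4$ we have $\Lambda_1(T)\le0.5-0.5u-0.165/u<0$, which is \eqref{H3}. On $[0,1]$ the function
\[
\Lambda_0(T)=0.5-0.5T-\frac{0.165}{0.2+h(T)}
\]
is concave. It is negative at $0$, positive at $0.4$ and negative at $0.6$. Also $\Lambda_0<0$ on $[1,\infty)$. So \eqref{H2} holds with $0.4<T^*<0.6$.

Here $N^0=1$, $N^1=0.9$, $N^0-N^*=T^*$, $I^0=1.65$ and $I^1=I^0/2$. Since $q(0.7)<0.127$, the first entry in \eqref{sphere} is the larger one, for both $\mathcal N$ and $\mathcal I$, at $r_0=0.3$. By convexity the same holds for all $r_0\le0.3$. For these tumors, in the limit \eqref{H5}, a cure is possible if
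\[
a_0<\tfrac{31}{32}N^0\qquad\text{and}\qquad b_0<\tfrac{27}{32}I^0,
\]
and a positive tumor mass remains at $t_0$ if either inequality is strictly reversed.

For example, let $r_0=0.3$, $a_0=0.95$ and $b_0=1.3$. Injections at varying sites cure this tumor. By Proposition \ref{prop}(a), no safe uniform flux removes it by time $t_0$. By Proposition \ref{prop}(b), neither does any safe injection through a single sufficiently small patch, because $q(1.3)>0.56$.

\section{Conclusion}\label{sec4}

For a large tissue with slowly moving cells and competitive bistable kinetics, the constrained dosage problem reduces to the study of one function of one variable, the function $G$ in \eqref{G}. When the whole tissue may not be saturated, and apart from borderline levels, the sign of $\min G$ decides whether a cure is possible and the first zero of $G$ determines the smallest remaining tumor. The geometry enters only through $\theta$, because a drug that reaches a point from the surface must saturate a ball on its way.

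These results are asymptotic, and the doses involved are necessarily exponentially large in $1/\eps$. They describe the limits of surface delivery within the model and are not a clinical schedule. We have not treated tumors that move as fast as the drug, tumors that stimulate the immune system ($\rho>c_1\alpha$), or lower bounds when \eqref{H6} fails.

\appendix
\section{Proof of Lemma \ref{lem:var}}\label{app}

We combine two known results. The first is the theorem of Hino and Ram\'irez \cite[Theorem 1.1]{HR}, which gives Varadhan's formula for pairs of sets for every conservative local symmetric Dirichlet form on a probability space. We apply it to $\int_\Omega|\nabla u|^2dx$ on $H^1(\Omega)$. The functions with $|\nabla u|\le1$ are exactly those that are $1$-Lipschitz for $\dd$, so the intrinsic distance is $\dd$. Thus, for nonempty relatively open sets $A,A'\subset\Ob$,
\begin{equation}\label{HR}
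\lim_{t\to0}4t\log\int_A\int_{A'}p_t(x,y)\,dy\,dx=-\inf_{A\times A'}\dd^2 .
\end{equation}
The second is Moser's Harnack inequality \cite{Mos}. It extends to $S$ by flattening the boundary and reflecting evenly. In its chained form, it states that every positive solution of the Neumann heat equation satisfies
\begin{equation}\label{Harnack}
u(x,t_1)\le u(x',t_2)\exp\Big(C\,\frac{\dd(x,x')^2}{t_2-t_1}+C\,\frac{t_2}{t_1}\Big),\qquad x,x'\in\Ob,\quad 0<t_1<t_2\le1,
\end{equation}
with $C$ depending only on $\Omega$.

Fix $\eta\in(0,1/4)$, and cover $\Ob$ by finitely many relatively open sets of $\dd$-diameter at most $\eta$. Let $A$ and $A'$ be two of them, and let $x,x'\in A$ and $y,y'\in A'$. We apply \eqref{Harnack} in each variable of $p$, with time step $\eta t$. For small $t$ this gives
\[
e^{-C(1+\eta/t)}\,p_{(1-2\eta)t}(x',y')\le p_t(x,y)\le e^{C(1+\eta/t)}\,p_{(1+2\eta)t}(x',y').
\]
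We average over $(x',y')\in A\times A'$ and use \eqref{HR}. Since there are finitely many pairs of sets,
\[
\limsup_{t\to0}\ \sup_{x,y\in\Ob}\big|4t\log p_t(x,y)+\dd(x,y)^2\big|\le C\eta .
\]
Letting $\eta\to0$ proves the lemma. \qed

\end{document}
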